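# A Short Proof That Click-Based Algorithms Resist Click Fraud

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a pay-per-click auction, a fraudulent click costs the advertiser money, but it also raises the estimated click-through rate and so makes later clicks cheaper. Immorlica, Jain, Mahdian, and Talwar studied this tradeoff for one ad slot with a fixed winner and a fixed competing bid per impression. They proved that fraud raises the expected payment per impression by at most $o(1)$ if the rate is learned by a *click-based* algorithm with no smoothing constant and with discounts satisfying $\sum_j j\delta(j)<\infty$. We give a short proof of their theorem in full. It replaces their charging scheme and its three estimates with one telescoping sum and the mean of one waiting time. In the same setting, we also show that $\sum_j\delta(j)<\infty$ suffices, and we compute the exact worst-case expected loss when the adversary may control the whole billing period.

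## 1 Introduction

Much online advertising is sold by the click. This spares advertisers from paying for displays, or *impressions*, that nobody responds to. It also exposes them to *click fraud*, since anyone who can generate clicks on an ad can add to its owner's bill.

One defense is to detect such clicks and discard them. Another is to choose a pricing rule under which they do little harm. Goodman [1] took the second route and proposed selling a percentage of all impressions. Immorlica, Jain, Mahdian, and Talwar [2] showed that a provider can take this route and still sell clicks. In the auction they consider, the price of a click is inversely proportional to an estimate of the ad's *click-through rate* (CTR). They proved that, for a single slot, suitable *click-based* estimates lower later prices enough to offset fraudulent clicks. Related incentive questions for pay-per-action pricing were studied by Mahdian and Tomak [3] and by Nazerzadeh, Saberi, and Vohra [4].

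The proof in [2], which is the only earlier proof known to us, spreads each payment over all preceding impressions. It then makes three estimates: an upper bound on the charges to impressions before the billing period, an upper bound on the charges within the period, and a lower bound on the latter when there is no fraud. The first and third each require evaluating a double sum of discounts.

In this paper, we follow the position of the $j$'th most recent click, for each $j$. Every new click moves all these positions forward, and its price is a fixed weighted sum of the distances moved. The bill for a period therefore depends only on where the positions start and end. An adversary cannot change where they start and cannot push them past the end of the period. Honest traffic already brings them close to that end, and the theorem follows.

The model, the theorem, and the insight that each impression is eventually paid for once are due to [2]. Writing a cost as the increment of a potential is a standard device of amortized analysis [5]. Our contribution is the use of click positions as the potential. This lets us compare the two bills directly, with no charges to assign and no estimate of the initial history, which cancels.

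Sections 2 and 3 recall the auction and the learning algorithms. Section 4 states and proves the theorem. Section 5, which is not needed for that proof, computes the worst-case loss and weakens the hypothesis on the discounts. Section 6 contains two closing remarks.

## 2 Setting

We use the model of [2]. One ad slot is for sale, and advertisers are ranked by their bid per click times their estimated CTR. Throughout the period of interest, the same advertiser ranks first and the second-highest product is a constant $p$. If the winner's estimated CTR at impression $i$ is $\hat\lambda_i$, then the payment $q_i$ for that impression is $p/\hat\lambda_i$ if it is clicked, and zero otherwise.

A *scenario* is a sequence $\mathbf{s}=(s_i)_{i\in\mathbb{Z}}$, with $s_i=1$ if impression $i$ is clicked and $s_i=0$ if it is not. Impressions $1,\ldots,n$ form the *billing period*, and the *bill* is $Q=q_1+\cdots+q_n$. Scenarios in [2] also carry time stamps. We omit them because click-based algorithms do not use them.

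## 3 CTR Learning Algorithms

To price impression $i$, a learning algorithm gives each earlier impression $m$ a weight $d_{i,m}\ge 0$ and outputs

$$\hat\lambda_i=\frac{\sum_{m<i}d_{i,m}s_m+\gamma}{\sum_{m<i}d_{i,m}+\gamma},$$

where $\gamma\ge0$ is a smoothing constant. Algorithms differ in how they measure the age of an impression. Here are two examples from [2].

- **Impression window:** The last $k$ impressions have weight one, and all others have weight zero.
- **Click window:** The impressions from the $k$'th most recent click onward have weight one, and all others have weight zero.

An attack on the first is described in [2]. The second belongs to the class treated below.

## 4 Fraud Resistance

We begin with the two definitions from [2] that the theorem requires. Primes mark quantities in the scenario with fraud.

**Definition 1.** *Let the entries of $\mathbf{s}$ be independent, each equal to one with a fixed probability $\lambda\in(0,1]$. An adversary forms $\mathbf{s}'$ by inserting at most $\epsilon n$ impressions, with outcomes of its choice, after impression $0$. Impressions up to $0$ keep their indices, and later ones are renumbered consecutively. An algorithm is* $\epsilon$-fraud resistant *if, for every $\lambda$ and every adversary,*

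$$\mathrm{E}[Q'/n]\le \mathrm{E}[Q/n]+o(1)\qquad\text{as } n\to\infty.$$

The adversary may be randomized and may know all of $\mathbf{s}$, including its future. Since $\lambda>0$, there are almost surely infinitely many clicks before impression $0$, and we restrict attention to this event.

**Definition 2.** *An algorithm is* click-based *if there are discounts $\delta(1)\ge\delta(2)\ge\cdots\ge0$, not all zero, such that $d_{i,m}=\delta(j)$ whenever exactly $j-1$ clicks lie strictly between impressions $m$ and $i$.*

To write down the payment, cut the impressions before $i$ into blocks, starting a new block at each click. Let $n_{i,j}$ be the length of the $j$'th most recent block. This block contains one click, and each of its impressions has weight $\delta(j)$. For $\gamma=0$ and summable $\delta$, the estimate is thus $\hat\lambda_i=\sum_j\delta(j)\big/\sum_j n_{i,j}\delta(j)$. (We have indexed the discounts to match Equation (1) of [2], which is this formula.) Setting $w_j=\delta(j)/\sum_k\delta(k)$, we have

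$$q_i=p\sum_{j\ge1}w_j\,s_i\,n_{i,j}.\tag{1}$$

All series below have nonnegative terms, so sums and expectations may be interchanged freely.

**Theorem 1 (Immorlica, Jain, Mahdian, and Talwar [2]).** *Every click-based algorithm with $\gamma=0$ and $\sum_{j\ge1}j\delta(j)<\infty$ is $\epsilon$-fraud resistant for every $\epsilon\le1$.*

*Proof.* Let $T_j(i)$ be the index of the $j$'th most recent click among the impressions up to and including $i$. If impression $i$ is not clicked, then $T_j(i)=T_j(i-1)$. If it is clicked, then the $j$'th most recent block before $i$ consists of the impressions $T_j(i-1),\ldots,T_j(i)-1$. In both cases $s_i\,n_{i,j}=T_j(i)-T_j(i-1)$, so the sum of (1) over $i=1,\ldots,n$ telescopes:

$$Q=p\sum_{j\ge1}w_j\bigl(T_j(n)-T_j(0)\bigr).\tag{2}$$

This holds with or without fraud. Whatever the adversary does, $T'_j(0)=T_j(0)$ and $T'_j(n)\le n$. Comparing (2) for the two scenarios term by term gives

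$$Q'\le Q+p\sum_{j\ge1}w_j\bigl(n-T_j(n)\bigr).\tag{3}$$

Now read the honest scenario backward from impression $n$. It takes $n+1-T_j(n)$ trials to see $j$ clicks, and each click takes $1/\lambda$ trials in expectation. Hence $\mathrm{E}[n-T_j(n)]<j/\lambda$, and

$$\mathrm{E}[Q']\le\mathrm{E}[Q]+\frac{p}{\lambda}\sum_{j\ge1}jw_j.$$

The last term is finite and independent of $n$. Dividing by $n$ proves the theorem. ■

The only property of the adversary that we used is that it leaves the impressions up to $0$ unchanged. It may therefore insert, delete, or alter any number of later impressions.

The proof also covers the time-varying CTR mentioned in [2]. If the honest outcomes are independent with click probabilities at least $\lambda>0$, the expected backward wait for each further click is at most $1/\lambda$, which is all that the last step needs.

## 5 Worst-Case Fraud

Theorem 1 uses only the crude bound $T'_j(n)\le n$. Replacing it with the best possible bound identifies the most harmful attack, which is to click on every impression. It also removes the need for $\sum_j j\delta(j)$ to converge.

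**Proposition 1.** *Consider a click-based algorithm with $\gamma=0$ and $\sum_{j\ge1}\delta(j)<\infty$. Let $\mathbf{s}$ be as in Definition 1, and let $\mathbf{s}'$ be any random scenario that agrees with $\mathbf{s}$ up to impression $0$. Then $\mathrm{E}[Q]=pn$ and*

$$\mathrm{E}[Q']\le pn+p\Bigl(\frac1\lambda-1\Bigr)\sum_{j\ge1}w_j\min(j,n),\tag{4}$$

*with equality if $s'_1=\cdots=s'_n=1$. In particular, the algorithm is $\epsilon$-fraud resistant for every $\epsilon\le1$.*

*Proof.* The derivation of (2) used only the summability of $\delta$. Reading backward from any fixed impression $i$ gives $\mathrm{E}[T_j(i)]=i+1-j/\lambda$, so (2) yields $\mathrm{E}[Q]=pn$.

Distinct clicks have distinct indices, and the billing period contains at most $n$ clicks. Therefore

$$T'_j(n)\le\begin{cases}n+1-j&\text{if } j\le n,\\ T_{j-n}(0)&\text{if } j>n,\end{cases}$$

with equality for every $j$ when all $n$ impressions are clicked. Subtracting $T'_j(0)=T_j(0)$ and taking expectations gives, in both cases,

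$$\mathrm{E}\bigl[T'_j(n)-T'_j(0)\bigr]\le n+\Bigl(\frac1\lambda-1\Bigr)\min(j,n).$$

Substituting into (2) proves (4) and the case of equality. Finally, $\sum_j w_j\min(j/n,1)\to0$ as $n\to\infty$ by dominated convergence, so the last term of (4) is $o(n)$. ■

When $\epsilon=1$, the adversary attains (4) by inserting $n$ clicks immediately after impression $0$. Suppose also that $p>0$ and $\lambda<1$. Then, by monotone convergence, the worst expected *total* overpayment stays bounded as $n$ grows exactly when $\sum_j j\delta(j)<\infty$. The overpayment *per impression* tends to zero for all summable discounts, including $\delta(j)=1/j^2$, which Theorem 1 excludes.

## 6 Discussion

Both results rest on identity (2), which holds for each scenario separately. We close with two remarks about it.

**Relation to the Charging Argument.** The quantity $D(i)=p\sum_j w_j(i-T_j(i))$ can be read as the advertiser's debt after impression $i$. Under the hypotheses of Theorem 1 it is almost surely finite, and (2) becomes

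$$Q=pn+D(0)-D(n).$$

Up to boundary conventions, these three terms correspond to the three quantities estimated separately in [2]. In (3), the first two cancel between the scenarios and the final debt under fraud is dropped because it is nonnegative. Only the final debt in the honest scenario has to be estimated.

**Lowering the Payment.** In connection with pay-per-acquisition markets, it is remarked in [2], without proof, that fraud cannot lower the payment either. Over the fixed billing period of Definition 1, this needs a further assumption. An adversary who fills the last $k=\lfloor\epsilon n\rfloor$ positions with unclicked impressions reduces the expected bill from $pn$ to $p(n-k)$, and the difference is carried forward as debt. Under the hypotheses of Theorem 1, this is the only obstacle: since $Q'\ge pn-D'(n)$, the expected payment per impression is at least $p-o(1)$ whenever $\mathrm{E}[D'(n)]=o(n)$.
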